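\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Superlinear Lower Bounds for Conflict-Detecting\\ Encodings of Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a CNF encoding of the independent sets of a graph \emph{conflict-detecting} if unit propagation finds a contradiction whenever both endpoints of an edge are selected. We construct, in deterministic polynomial time, $n$-vertex bipartite graphs whose conflict-detecting encodings all have at least $n^{1+\varepsilon}$ clauses, where $\varepsilon>0$ is a very small absolute constant. Neither the width of the clauses nor the number of auxiliary variables is restricted. It follows that an explicit quadratic Boolean function, that is, a monotone 2-DNF, requires monotone circuits of size $n^{1+\varepsilon}$, even if $\land$-gates are free. Uniformly random bipartite graphs cannot give the encoding bound: with high probability they have conflict-detecting encodings with $\O(n\lg^4 n)$ clauses, although their arc-consistent encodings need $\Omega(n^2/\lg^2 n)$.
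\end{abstract}

\section{Introduction}

Auxiliary variables can shrink a CNF formula a great deal, and we have few ways of telling when a formula cannot be shrunk any further. A basic test case is the constraint that a set of vertices be independent in a fixed graph $G=(V,E)$ with $n$ vertices. Its direct encoding is
\begin{equation}\label{eq:direct}
\bigwedge_{uv\in E}(\overline{x_u}\lor\overline{x_v}).
\end{equation}
Using biclique coverings, \citet{Sub25} showed that $\O(n^2/\lg n)$ clauses always suffice. He proved by counting that this is optimal for clauses of bounded width, and asked about general encodings. \citet{KPS26} then found that wide clauses do help, and that $n^2/2^{\Omega(\sqrt{\lg n})}$ of them are enough. Their lower bound for unbounded width is $\Omega(n)$. Counting formulas cannot give more, since $n$ wide clauses can hold $n^2$ bits.

In this article we prove a polynomially superlinear lower bound for unbounded width, under one assumption: \emph{unit propagation must find a contradiction whenever both endpoints of an edge are selected}. We call such encodings \emph{conflict-detecting}. They include~\eqref{eq:direct}, the biclique encodings, all Horn encodings, and all encodings that are arc-consistent or unit refutation complete \citep[see][]{KS20}.

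\begin{theorem}\label{thm:main}
There is a constant $\varepsilon>0$ and a deterministic algorithm that, for every sufficiently large $n$, builds in time $n^{\O(1)}$ an $n$-vertex bipartite graph $G_n$ with the following property. Every conflict-detecting encoding of the independent-set property of $G_n$ has at least $n^{1+\varepsilon}$ clauses.
\end{theorem}

Because the graphs are explicit, this also gives a circuit lower bound. The \emph{quadratic function} of a graph $G$ is $f_G=\bigvee_{uv\in E}x_u\land x_v$.

\begin{theorem}\label{thm:circuits}
For $G_n$ and $\varepsilon$ as above, every monotone circuit of fan-in two that computes $f_{G_n}$ has at least $(n^{1+\varepsilon}-1)/2$ gates of type $\lor$, however many $\land$-gates it has.
\end{theorem}

The method of approximations gives superlinear monotone bounds for explicit functions of degree three, such as triangle detection \citep{Raz85,AB87}. In degree two, explicit bounds of $\Omega(n^{3/2})$ are known for monotone \emph{formulas} \citep{Juk06}. Nearly quadratic circuit bounds are known for the problem with $n$ outputs of computing the neighborhood of a set \citep{Nec69,Meh79,KRS96}. To our knowledge, no bound of the form $n^{1+\varepsilon}$ was known for monotone circuits computing an explicit quadratic function; see \citet{Juk06,Juk13} for background on this problem.

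Section~\ref{sec:random} explains why the obvious candidates fail. In a uniformly random bipartite graph, every independent set is tiny on one side, and this leads to a conflict-detecting encoding with $\O(n\lg^4 n)$ clauses. Under the stronger requirement of arc consistency, a classical argument shows that the same graphs need $\Omega(n^2/\lg^2 n)$ clauses of any width.

We therefore want a graph with \emph{many} large independent sets. In Section~\ref{sec:graphs} the vertices are unit vectors and the edges join correlated vectors. We prove that a single independent set can meet any $n^3$ prescribed sets of vertices, provided that each is sufficiently spread out on the sphere. The sets may even be polynomially smaller than the degree. In Section~\ref{sec:lower} we use this to make true every literal that is implied by a spread-out set of vertices. The remaining literals are so localized that a clause, however wide, accounts on average for far fewer edges than a vertex has.

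\subsection{Notation and preliminaries}

A clause is a set of literals with no complementary pair, and a formula is a set of clauses. We write $N(z)$ for the neighborhood of a vertex $z$, and $N(J)$ for the union of the neighborhoods of the vertices in $J$.

Given a formula $F$ and a set $P$ of literals, $\cl(P)$ is the least superset of $P$ closed under \emph{unit propagation}: if $\ell\in C\in F$ and the negations of all other literals of $C$ are present, add $\ell$. Those negations are the \emph{premises} of the step. Every assignment satisfying $F$ and $P$ satisfies $\cl(P)$. A set of literals is \emph{consistent} if it has no complementary pair.

\begin{definition}\label{def:encoding}
Let $F$ be a formula over $\{x_z:z\in V\}$ and any auxiliary variables. It \emph{encodes the independent-set property} of $G$ if an assignment of the $x_z$ extends to a satisfying assignment exactly when it selects an independent set. The encoding is \emph{conflict-detecting} if $\cl(\{x_u,x_v\})$ is inconsistent for every edge $uv$. It is \emph{arc-consistent} if $\overline{x_v}\in\cl(\{x_u\})$ for all adjacent $u$ and $v$.
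\end{definition}

For a vertex $z$ and a literal $\ell$, put
\[
D(z)=\cl(\{x_z\}),\qquad S_\ell=\{z\in V:\ell\in D(z)\}.
\]
We say that $z$ \emph{fires} a clause if $D(z)$ falsifies all of its literals except one, called the \emph{head}. We will use the following observation several times.
\begin{quote}
$(*)$ If $F\land x_z\land x_{z'}$ is satisfiable and both $z$ and $z'$ fire $C$, then they do so with the same head.
\end{quote}
Indeed, otherwise $D(z)\cup D(z')$ would falsify $C$. Throughout, $n$ is sufficiently large in terms of all constants.

\section{Monotone Circuits and Random Graphs}\label{sec:random}

The connection between unit propagation and monotone circuits is due to \citet{BKNW09}. We need only its easy direction, which shows that Theorem~\ref{thm:circuits} follows from Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:circuit}
If $f_G$ has a monotone circuit of fan-in two with $s$ gates of type $\lor$, then $G$ has a conflict-detecting encoding with at most $2s+1$ clauses.
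\end{lemma}
\begin{proof}
Introduce a variable for each $\lor$-gate. Every wire carries a conjunction of inputs and $\lor$-gates. For each conjunction $M$ entering an $\lor$-gate $g$, add the clause $M\to g$. Add also the negation of the output conjunction. On an independent set, the values of the gates satisfy these clauses. For an edge $uv$, propagation from $x_u,x_v$ derives every gate that is true on the input $\{u,v\}$, and so falsifies the last clause.
\end{proof}

\begin{proposition}\label{prop:random}
A uniformly random bipartite graph with sides $A,B$ of size $n$ has, with high probability, both of the following properties.
\begin{enumerate}
\item It has a conflict-detecting encoding with $\O(n\lg^4 n)$ clauses.
\item Each of its arc-consistent encodings has $\Omega(n^2/\lg^2 n)$ clauses.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t=\lceil2\lg n\rceil$. With high probability, all degrees are at least $n/3$, and neither the graph nor its bipartite complement contains $K_{t,t}$.

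For the first claim, a union bound gives $\O(t\lg n)$ partitions of $A$ into at most $t^2$ parts such that every set of fewer than $t$ vertices is split into singletons by one of them. Write $\OR(Q)=\bigvee_{u\in Q}x_u$, and for each such partition $\pi$ let
\[
a_\pi=\bigvee_{Q\in\pi}\ \bigvee_{v\in B}\Big(x_v\land\OR(Q)\land\bigwedge_{u\in Q\setminus N(v)}\OR(Q\setminus\{u\})\Big).
\]
Using prefix and suffix disjunctions, $a_\pi$ takes $\O(nt^2)$ gates of type $\lor$. It is true on every set that contains an edge. It is false on an independent set $I$ if $\pi$ splits $I\cap A$ into singletons. Repeat the construction with the sides exchanged. Every independent set has fewer than $t$ vertices on some side, so the conjunction of all the $a_\pi$ is $f_G$. Now apply Lemma~\ref{lem:circuit}.

The second claim is the argument of \citet{Nec69} and \citet{Meh79}, phrased for clauses. For $v\in B$, let $D_v=\cl(\{x_u:u\in A\setminus N(v)\})$, and note that $\overline{x_v}\notin D_v$. Call a literal $\ell$ large if $|S_\ell\cap A|\ge t$. If $\ell\notin D_v$, then $S_\ell\cap A\subseteq N(v)$. Hence a large literal lies outside $D_v$ for fewer than $t$ vertices $v$.

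Given an edge $uv$, walk backwards through a derivation of $\overline{x_v}$ from $x_u$, always choosing a premise outside $D_v$. The walk starts at a large literal and ends at $x_u$, which is not large because $S_{x_u}=\{u\}$. So it passes a clause $C$, fired by $u$, that has a large head outside $D_v$ and a premise that is not large. By $(*)$, the clause $C$ determines its head. This leaves fewer than $t$ choices for each of $u$ and $v$, so there are at least $|E|/t^2$ clauses.
\end{proof}

\section{Geometric Graphs with Many Independent Sets}\label{sec:graphs}

\subsection{The Graphs}

Fix $\rho=1/10$ and $\eta=10^{-7}$. Our vertices will be distinct points of the cube $\{\pm1/\sqrt d\}^d$. For a unit vector $c\in\mathbb R^d$, define the \emph{cap} and the \emph{wide cap} with center $c$ by
\[
K(c)=\{z\in V:\ip zc\ge(1-\eta)\rho\},\qquad K^+(c)=\{z\in V:\ip zc\ge0.9\rho\}.
\]
Two centers are \emph{close} if their Euclidean distance is at most $\rho/25$. Note that
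\begin{equation}\label{eq:close}
K(c')\subseteq K^+(c)\quad\text{whenever}\quad\|c-c'\|\le2\rho/25.
\end{equation}

\begin{proposition}\label{prop:graphs}
There are constants $T\ge1$ and $\gamma>0$ such that, for every large multiple $d$ of $20$, one can deterministically build in time $2^{\O(d)}$ a bipartite graph $G=(A\cup B,E)$ with $n=\Theta(e^{\gamma d})$ vertices in the cube, none of them isolated, such that the following hold for all unit vectors $c,c'$.
\begin{enumerate}
\item[\textup{(G1)}] We have $|A|\ge n/4$, all vertices of $A$ have the same degree $\Delta\ge n^{\eta/4}$, and $\ip uv\ge\rho$ for every edge $uv$.
\item[\textup{(G2)}] If $c$ and $c'$ are not close, then $|K(c)\cap K(c')|\le T$.
\item[\textup{(G3)}] The edges between $K^+(c)$ and $K^+(c')$ have a vertex cover of size at most $T$.
\item[\textup{(G4)}] At most $T$ vertices have two or more neighbors in $K^+(c)\cup K^+(c')$.
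\end{enumerate}
\end{proposition}

The graphs are sparse samples of a distance graph, in the spirit of \citet{FLS04}. The proof is a first-moment calculation that needs only bounded independence, and we defer it to Appendix~\ref{app:graphs}.

From now on, $G$ is such a graph. Observe that $\{z\}\cup N(z)\subseteq K(z)$ for every vertex $z$. In particular, by (G4), two distinct vertices have at most $T$ common neighbors.

\subsection{The Hitting Lemma}

Let $L=\Delta^{1/100}$ and $b=\Delta n^{-\delta}$, for a constant $\delta$ to be chosen below.

\begin{definition}
A probability measure $\mu$ on $A$ is \emph{spread} if every cap has measure at most $1/L$. A probability measure $\mu$ on $B$ is \emph{spread} if every cap has measure at most $1/L$ and every vertex has measure at most $1/b$.
\end{definition}

\begin{lemma}[Hitting lemma]\label{lem:hitting}
There is a constant $\delta\in(0,\eta/40]$ for which the following holds. Given at most $n^3$ spread measures and an independent set $J$ with $|J|\le2$, some independent set contains $J$ and meets the support of each measure.
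\end{lemma}

A first attempt is to select each vertex of $B$ with probability about $1/\Delta$, and then take all vertices of $A$ with no selected neighbor. This only hits subsets of $B$ that are larger than $\Delta$, whereas our lower bound will come from the ratio $\Delta/b$. To gain that ratio, we push the two sides in opposite random directions, in a soft version of the rounding of \citet{KMS98}.

The difficulty is that the push must not harm any of the $n^3$ measures. Two neighbors of a vertex typically have inner product about $\rho^2$. We first show, by dependent random choice \citep[see][]{FS11}, that pairs drawn from a spread measure almost always stay a constant below this value. We then amplify the gap by taking a high tensor power.

\begin{lemma}\label{lem:pairs}
There are constants $0<\tau<\rho^2$ and $\zeta>0$, with $n^\zeta\le L$, such that the following holds. If a probability measure $\nu$ on $V$ gives every cap measure at most $3T/L$, and $z,z'\sim\nu$ are independent, then $\Pr[|\ip z{z'}|\ge\tau]\le n^{-\zeta}$.
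\end{lemma}
\begin{proof}
Put $\sigma_0=(1-\eta)\rho$, $\sigma_1=(1-\eta/2)\rho$, $\tau=\sigma_0\sigma_1$, $h=\lceil(\sigma_1-\sigma_0)^{-2}\rceil$ and $\beta=3T/L$. Draw $z,z_1,\dots,z_h$ independently from $\nu$, and let $Y_j=z_1+\dots+z_j$.

Except with probability $h\beta$, we have $\ip{z_j}{Y_{j-1}}\le\sigma_0\|Y_{j-1}\|$ for all $j$. In that case $\|Y_j\|^2\le(\|Y_{j-1}\|+\sigma_0)^2+1$, so by induction $\|Y_j\|\le\sigma_0j+\sqrt j$. In particular, $\|Y_h\|\le\sigma_1h$. If moreover $\ip z{z_j}\ge\tau$ for all $j$, then $Y_h\ne0$ and $z\in K(Y_h/\|Y_h\|)$, which has probability at most $\beta$. By Jensen's inequality,
\[
\Pr[\ip z{z_1}\ge\tau]^h\le\Pr[\ip z{z_j}\ge\tau\text{ for all }j]\le(h+1)\beta.
\]
Inner products at most $-\tau$ are handled in the same way, with the opposite cap. The claim follows since $L\ge n^{\eta/400}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hitting}]
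Each measure gives $N(J)$ mass at most $2/L$. Condition all of them on avoiding $N(J)$, which weakens the bounds $1/L$ and $1/b$ to $2/L$ and $2/b$. It suffices to find an independent set $I$ that meets the new supports, since we can then take $J\cup(I\setminus N(J))$.

For each of the measures $\mu$ on $A$, let $\hat\mu$ be the distribution of the edge $uv$, where $u\sim\mu$ and $v$ is a uniform neighbor of $u$. By (G4), the probability that $v$ lies in a given cap is at most $2T/L+1/\Delta$. So Lemma~\ref{lem:pairs} applies to all our measures on vertices, and to both marginals of each $\hat\mu$.

\medskip\noindent\textbf{Random weights.}
Let $k$ be a large constant, and put
\[
r=\rho^k,\qquad\kappa=\tau^k,\qquad\omega=\kappa/r^2,\qquad\Lambda=10^4\omega\ln n,\qquad\lambda=\sqrt{\Lambda/n}.
\]
Since $\tau<\rho^2$, we can make $\omega$ as small as we wish by increasing $k$. This does not affect $\zeta$.

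Define a random coloring $\chi:V\to\{\pm1\}$ by $\chi(z)=\xi\prod_{j=1}^k\operatorname{sign}(z_{i_j})$, where the sign $\xi$ and the coordinates $i_1,\dots,i_k$ are uniform and independent. Then
\begin{equation}\label{eq:kernel}
\E\chi(z)=0,\qquad\E[\chi(z)\chi(z')]=\ip z{z'}^k.
\end{equation}
Take independent copies $\chi_1,\dots,\chi_n$, and for $0\le i\le n$ set
\[
w_i(u)=\prod_{j\le i}(1-\lambda\chi_j(u))\quad(u\in A),\qquad
w_i(v)=\prod_{j\le i}(1+\lambda\chi_j(v))\quad(v\in B).
\]
Let $\mathcal G_i$ be the event that $w_0,\dots,w_i$ take all their values in $[n^{-\zeta/10},n^{\zeta/10}]$. We have $|\ln w_i(z)|\le\lambda|\sum_{j\le i}\chi_j(z)|+\Lambda$. For small $\omega$ we have $\Lambda\le\zeta\ln n/20$, and the maximal form of Hoeffding's inequality gives
\[
\Pr[\neg\mathcal G_n]\le2n\exp\Big(-\frac{\zeta^2\ln^2n}{800\Lambda}\Big)\le\frac1n.
\]

\medskip\noindent\textbf{Average weights.}
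Let $s=r/(240\kappa)$, a constant that is at least $1$ for large $k$. For all sufficiently small $|Z|$,
\begin{equation}\label{eq:taylor}
(1+Z)^{\pm s}\le1\pm sZ+2s^2Z^2.
\end{equation}

First fix an edge measure $\hat\mu$, and let $M_i=\sum_{uv}\hat\mu(uv)w_i(u)w_i(v)$. Condition on $\chi_1,\dots,\chi_{i-1}$, and suppose that $\mathcal G_{i-1}$ holds. Let $\nu$ be the probability measure proportional to $\hat\mu(uv)w_{i-1}(u)w_{i-1}(v)$. Then $M_i/M_{i-1}=1+Z$ with
\[
Z=\lambda X_B-\lambda X_A-\lambda^2Y,
\]
where $X_A$, $X_B$ and $Y$ are the $\nu$-averages of $\chi_i(u)$, $\chi_i(v)$ and $\chi_i(u)\chi_i(v)$. Since $\nu\le n^{0.4\zeta}\hat\mu$, Lemma~\ref{lem:pairs} and~\eqref{eq:kernel} give
\[
\E X_A^2,\ \E X_B^2\le\kappa+n^{0.8\zeta}n^{-\zeta}\le2\kappa.
\]
Also $\E X_A=\E X_B=0$, and $\E Y\ge r$ by (G1). Therefore
\[
|Z|\le3\lambda,\qquad\E Z\le-\lambda^2r,\qquad\E Z^2\le3(4\lambda^2\kappa+\lambda^4)\le15\lambda^2\kappa.
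\]
Applying~\eqref{eq:taylor} in each of the $n$ rounds yields
\begin{equation}\label{eq:upper}
\E[M_n^s\mathbf 1_{\mathcal G_n}]\le\exp\big(\Lambda(-sr+30s^2\kappa)\big).
\end{equation}

Next fix one of the measures $\mu$ on $A$ or on $B$, and let $M'_i=\sum_z\mu(z)w_i(z)$. Under the same conditioning, $M'_i/M'_{i-1}=1\pm\lambda X$, where $X$ is the average of $\chi_i$ under a probability measure bounded by $n^{0.2\zeta}\mu$. As before, $\E X=0$ and $\E X^2\le2\kappa$. Thus
\begin{equation}\label{eq:lower}
\E[(M'_n)^{-s}\mathbf 1_{\mathcal G_n}]\le\exp(30\Lambda s^2\kappa).
\end{equation}

Put $g=e^{\Lambda r/4}$. By \eqref{eq:upper}, \eqref{eq:lower} and Markov's inequality, each of the events $\mathcal G_n\cap\{M_n>g^{-3}\}$ and $\mathcal G_n\cap\{M'_n<g^{-1}\}$ has probability at most
\[
\exp\big(\Lambda(-sr/4+30s^2\kappa)\big)=\exp\Big(-\frac{\Lambda}{1920\,\omega}\Big)\le n^{-5}.
\]
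By a union bound, we can fix weights $w:V\to[n^{-\zeta/10},n^{\zeta/10}]$ such that
\begin{equation}\label{eq:weights}
\E_{\mu}[w]\ge g^{-1}\ \text{ for every }\mu,\qquad
\E_{\hat\mu}[w(u)w(v)]\le g^{-3}\ \text{ for every }\hat\mu.
\end{equation}
Define $\delta=1250\,\omega r$, so that $g=n^{2\delta}$ and $b=\Delta/\sqrt g$. For large $k$ we have $\delta\le\eta/40$.

\medskip\noindent\textbf{Sampling.}
Select each $v\in B$ independently with probability $p_v=\min\{1,g^2w(v)/(10\Delta)\}$. Let $W$ be the selected set, and let $I=W\cup(A\setminus N(W))$, which is independent.

If $\mu$ is one of the measures on $B$, its support has total weight at least $(b/2)\E_\mu[w]\ge b/(2g)$. So $W$ misses the support with probability at most $\exp(-\sqrt g/20)$.

If $\mu$ is one of the measures on $A$, let $\mu'=w\mu/\E_\mu[w]$. The set $I$ can miss the support only if $\Sigma:=\sum_{v\in W}\mu'(N(v))$ is at least $1$. By~\eqref{eq:weights},
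\[
\E\Sigma\le\frac{g^2}{10}\cdot\frac{\E_{\hat\mu}[w(u)w(v)]}{\E_\mu[w]}\le\frac1{10}.
\]
Each $N(v)$ lies in a cap, so each summand is at most $2n^{0.2\zeta}/L\le L^{-1/2}$. A Chernoff bound gives $\Pr[\Sigma\ge1]\le\exp(-\sqrt L/2)$. A final union bound over the measures completes the proof.
\end{proof}

\section{A Lower Bound for Clauses of Any Width}\label{sec:lower}

\subsection{Making Every Literal Thin}

Call a set of vertices \emph{thin} if it does not contain the support of a spread measure. Our first step is a version of the plucking procedure of \citet{Raz85}.

\begin{lemma}\label{lem:pluck}
If $G$ has a conflict-detecting encoding with $m\le n^2$ clauses, then there is a formula $F$ with at most $m$ clauses, each with at least two literals, such that, with respect to $F$:
\begin{enumerate}
\item $\cl(\{x_u,x_v\})$ is inconsistent for every edge $uv$;
\item $F\land x_z\land x_{z'}$ is satisfiable for all nonadjacent, possibly equal, vertices $z,z'$;
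\item $S_\ell$ is thin for every literal $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_0$ be the encoding, and take closures in $F_0$. Start with $P=\varnothing$. While there is a literal $\ell\notin\cl(P)$ such that $\{z:\ell\in\cl(P\cup\{x_z\})\}$ is not thin, record a spread measure supported on this set and add $\ell$ to $P$.

After any of the first $m+1$ steps, $F_0\land P\land x_z\land x_{z'}$ is satisfiable for all nonadjacent $z,z'$. To see this, use Lemma~\ref{lem:hitting} to find an independent set that contains $z,z'$ and meets every recorded support. Extend it to a satisfying assignment of $F_0$. By induction on the steps, this assignment satisfies every literal added to $P$.

Now consider one of these steps. A spread measure has more than one vertex in its support, so the new literal $\ell$ is derived by some clause $C$ inside a consistent set $\cl(P\cup\{x_z\})$. Thus $C$ is disjoint from $\cl(P)$ before the step and meets it afterwards. The process therefore stops within $m$ steps.

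Obtain $F$ by making the literals of $\cl(P)$ true and simplifying. No clause of length less than two remains, since $\cl(P)$ is closed and consistent. No variable $x_z$ gets assigned, since $F_0\land P$ is compatible both with selecting $z$ and with selecting a neighbor of $z$. Finally, until a conflict is reached, propagation in $F$ is the same as propagation in $F_0$ with $\cl(P)$ added. This gives the three properties.
\end{proof}

Fix this formula $F$. By $(*)$, each clause has at most one head for each side of $G$. Call $\ell$ \emph{live} if $S_\ell\ne\varnothing$. A live literal is a head or some $x_z$, so there are at most $2m+n$ of them. Put
\[
q=6L\ln n,\qquad y=\Delta^{0.6}.
\]
Since $b\ge\Delta^{0.9}$, we have $q^3y=o(b)$.

\begin{lemma}\label{lem:cover}
For every literal $\ell$ there are a set $\mathcal C_\ell$ of at most $q$ centers and a set $R_\ell\subseteq B$ such that
\[
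S_\ell\subseteq R_\ell\cup\bigcup_{c\in\mathcal C_\ell}K(c),\qquad|R_\ell|\le2b,\qquad|R_\ell\cap K(c)|\le b/L\ \text{ for every unit vector }c.
\]
\end{lemma}
\begin{proof}
Consider nonnegative measures on $S_\ell\cap B$ that give each cap at most $1/L$ and each vertex at most $1/b$. By thinness, their maximum total mass is less than $1$. Linear programming duality gives weights $a_K,a_v\ge0$ with
\[
\sum_K a_K/L+\sum_v a_v/b<1,\qquad a_v+\sum_{K\ni v}a_K\ge1\quad(v\in S_\ell\cap B).
\]
Let $R_\ell$ consist of the at most $2b$ vertices with $a_v\ge1/2$. The other vertices have a fractional cover by caps of total weight at most $2L$, so the greedy algorithm covers them with at most $2L\ln n+1$ caps. While some cap contains more than $b/L$ vertices of $R_\ell$, add it to the cover and remove its vertices from $R_\ell$. This happens at most $2L$ times. The same duality argument, without vertex constraints, covers $S_\ell\cap A$ with at most $L\ln n+1$ caps.
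\end{proof}

When $\ell$ is not live, we take $\mathcal C_\ell=R_\ell=\varnothing$. We also need a standard packing bound.

\begin{lemma}\label{lem:packing}
If a list of subsets of $R_\ell$ has all sizes at least $y/2$ and all pairwise intersections of size at most $T$, then the sum of the sizes is at most $4b$.
\end{lemma}
\begin{proof}
Any $j\le y/(2T)$ of the sets, with total size $\Sigma$, have a union of size at least $\Sigma-\binom j2T\ge\Sigma/2$. Hence $\Sigma\le4b$ and $j\le8b/y$. As $8b/y<\lfloor y/(2T)\rfloor$, the whole list has fewer than $y/(2T)$ members, and the bound applies to it.
\end{proof}

\subsection{Counting the Edges}

We split the edges of $G$ into three classes and bound each by $\O((m+n)b\lg n)$.

\paragraph{Bundled edges.}
Let $y_z=y$ for $z\in A$ and $y_z=2$ for $z\in B$. A vertex $z$ is \emph{heavy} for $\ell$ if $|N(z)\cap S_\ell|\ge y_z$. An edge is \emph{bundled} if its endpoints can be named $z,z'$ so that, for some literal $\ell$, the vertex $z$ is heavy for $\ell$ and $z'\in S_\ell$. As in Proposition~\ref{prop:random}, it is expensive to collect many neighbors of a vertex in one literal.

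\begin{lemma}\label{lem:bundled}
There are $\O((m+n)b)$ bundled edges.
\end{lemma}
\begin{proof}
Fix $\ell$. By (G4), at most $Tq^2$ vertices have two neighbors in the union of the caps centered in $\mathcal C_\ell$. Every other heavy vertex lies in $A$ and has at least $y-1$ neighbors in $R_\ell$. By Lemma~\ref{lem:packing}, there are at most $8b/y$ of those. Therefore
\begin{equation}\label{eq:heavy}
\sum_{z\text{ heavy for }\ell}y_z\le Tq^2y+8b=\O(b).
\end{equation}

For a bundled edge $zz'$, list $D(z')$ in order of derivation, and let $\ell$ be the first literal for which $z$ is heavy. By~\eqref{eq:heavy}, the case $\ell=x_{z'}$ accounts for $\O(nb)$ edges. Otherwise $z'$ fires a clause $C$ with head $\ell$, and $z$ is not heavy for any premise. There is at least one premise $\ell'$. By $(*)$, all neighbors of $z$ that fire $C$ lie in $S_{\ell'}$, so there are fewer than $y_z$ of them. Applying~\eqref{eq:heavy} to the at most two heads of $C$ shows that $C$ accounts for $\O(b)$ edges.
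\end{proof}

\paragraph{Edges charged to literals.}
For a unit vector $c$ and a literal $\ell$, let $E(c,\ell)$ be the set of ordered pairs $(z,z')$ such that $zz'$ is an edge that is not bundled, and
\[
z\in K(c),\qquad z'\in S_\ell,\qquad N(z')\cap K^+(c)=\{z\}.
\]
The next lemma lets us pay for most of these pairs once per literal, however many clauses contain that literal.

\begin{lemma}\label{lem:charged}
For every literal $\ell$ there is a set $E_\ell$ of $\O(b)$ pairs, empty unless $\ell$ is live, such that:
\begin{enumerate}
\item $E(c,\ell)\subseteq E_\ell$ whenever $c$ is close to a member of $\mathcal C_\ell$;
\item $|E(c,\ell)\setminus E_\ell|=\O(qy)$ for every $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the edges are not bundled, a vertex is the first entry of at most $y$ pairs in $\bigcup_cE(c,\ell)$.

Start with all the pairs required by the first property. Fix $c_0\in\mathcal C_\ell$, and consider the pairs that come from centers close to $c_0$. By~\eqref{eq:close}, their first entries lie in $K^+(c_0)$. Their second entries are distinct: if $(z_1,z')\in E(c_1,\ell)$ and $(z_2,z')\in E(c_2,\ell)$, then $z_2\in K^+(c_1)$ by~\eqref{eq:close}, and so $z_2=z_1$. Over all $c_0$, each vertex is therefore the second entry of at most $q$ pairs. By (G4), at most $Tq^2$ vertices are the second entry of more than one.

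It follows that at most $2b+Tq^3$ of the pairs have $z'\in R_\ell$. The others join two wide caps centered in $\mathcal C_\ell$. By (G3), they have a vertex cover of size at most $Tq^2$, so there are at most $Tq^2(y+q)$ of them. This is $\O(b)$ in total.

Next, while some $E(c,\ell)$ contains at least $y$ pairs with $z'\in R_\ell$ that are not yet in $E_\ell$, add these pairs as one batch. The second entries in a batch are distinct. A vertex that is a second entry in two batches has two neighbors in the union of their caps, so by (G4) two batches share at most $T$ second entries. By Lemma~\ref{lem:packing}, the batches contain at most $4b$ pairs altogether.

At the end, each $E(c,\ell)\setminus E_\ell$ has fewer than $y$ pairs with $z'\in R_\ell$. By (G3), its other pairs have a vertex cover of size at most $Tq$, so there are at most $Tq(y+1)$ of them.
\end{proof}

Call an edge \emph{charged} if one of its orientations lies in some $E_\ell$. There are $\O((m+n)b)$ charged edges. Call an edge \emph{free} if it is neither bundled nor charged.

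\paragraph{Free edges.}
We now look at the first place where the consequences of the two endpoints interact. A set $\Gamma$ of literals \emph{catches} an edge $uv$ if $D(u)\cup D(v)$ misses at most one member of $\Gamma$, while each of $D(u)$ and $D(v)$ misses at least two.

\begin{lemma}\label{lem:caught}
There is a family of at most $3m+n$ sets $\Gamma$ such that every edge is caught by one of them.
\end{lemma}
\begin{proof}
Take $\{\overline\ell:\ell\in C\}$ for each clause $C$. Take also $\{\ell,\overline\ell,\star\}$ for each live literal $\ell$, where $\star$ is a fresh literal. Let $uv$ be an edge, and recall that $D(u)$ and $D(v)$ are each consistent. If their union is inconsistent, a set of the second kind catches $uv$.

Otherwise the union is not closed, because $\cl(\{x_u,x_v\})$ is inconsistent. So there is a clause $C$ that the union does not satisfy, and of which it falsifies all but at most one literal. Neither $D(u)$ nor $D(v)$ does this alone, since both are closed. Thus $\{\overline\ell:\ell\in C\}$ catches $uv$.
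\end{proof}

\begin{lemma}\label{lem:free}
Any set $\Gamma$ of literals, whatever its size, catches $\O(b\lg n)$ free edges.
\end{lemma}
\begin{proof}
Let $H$ be the set of free edges caught by $\Gamma$, and assume that it is nonempty. We use two facts.
\begin{enumerate}
\item[(a)] For distinct $\ell,\ell'\in\Gamma$, every edge of $H$ has an endpoint in $S_\ell\cup S_{\ell'}$.
\item[(b)] Every vertex $z$ is in at most $2y_z$ edges of $H$.
\end{enumerate}
The first holds by definition. For the second, choose $\ell,\ell'\in\Gamma$ missed by $D(z)$. The other endpoint of each edge of $H$ at $z$ lies in $S_\ell\cup S_{\ell'}$, and the edge is not bundled.

Fix distinct $\ell_1,\ell_2\in\Gamma$. By (b), at most $16b$ edges of $H$ meet $R_{\ell_1}\cup R_{\ell_2}\subseteq B$. By (a), each remaining edge can be written as $zz'$ with $z\in K(c)$, for one of the at most $2q$ centers $c\in\mathcal C_{\ell_1}\cup\mathcal C_{\ell_2}$. Fix $c$. By (G4) and (b), only $\O(y)$ of these edges have $|N(z')\cap K^+(c)|\ge2$. Let $H_c$ be the set of the other pairs $(z,z')$. If such a pair has $z'\in S_\ell$, then it lies in $E(c,\ell)\setminus E_\ell$.

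Call $\ell\in\Gamma$ \emph{far} if $c$ is not close to any member of $\mathcal C_\ell$. For each $(z,z')\in H_c$, we have $z'\in S_\ell$ for some $\ell\in\Gamma$, because $D(z)$ misses two members of $\Gamma$. This $\ell$ must be far, by the first part of Lemma~\ref{lem:charged}.

Let $\Phi$ consist of two far literals, or of all the far literals if there are fewer than two. Every pair in $H_c$ has an entry in $S_\ell$ for some $\ell\in\Phi$. In the first case this is (a), and in the second it is the previous paragraph. For each $\ell\in\Phi$ there are two possibilities.
\begin{itemize}
\item ($z'\in S_\ell$) By the second part of Lemma~\ref{lem:charged}, there are $\O(qy)$ such pairs.
\item ($z\in S_\ell$) Since $\ell$ is far, (G2) and Lemma~\ref{lem:cover} show that $S_\ell\cap K(c)$ consists of at most $b/L$ vertices of $R_\ell$ and at most $Tq$ others. By (b), there are at most $4b/L+2Tqy$ such pairs.
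\end{itemize}
Summing over $c$ gives $|H|=\O(b+q^2y+qb/L)=\O(b\lg n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $G$ has a conflict-detecting encoding with $m\le n^2$ clauses. By (G1) and Lemmas~\ref{lem:bundled}--\ref{lem:free},
\[
n\Delta/4\le|E|=\O\big((m+n)\,b\lg n\big).
\]
Since $\Delta/b=n^\delta$, we get $m=\Omega(n^{1+\delta}/\lg n)$.

Consecutive graphs from Proposition~\ref{prop:graphs} differ in size by a bounded factor, so we obtain every large number of vertices by adding isolated ones. Setting their variables to false turns a conflict-detecting encoding of the padded graph into one of $G$. The theorem follows with $\varepsilon=\delta/2$.
\end{proof}

Reversing polarities gives the same bound for vertex-cover encodings in which propagation detects an uncovered edge. Complementing the graph gives it for clique encodings in which propagation detects a selected non-edge.

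\section{Discussion and Future Work}

When clauses may be arbitrarily wide, what we can prove about the independent-set property depends on how much propagation is required. For arc-consistent encodings, Proposition~\ref{prop:random} shows that the biclique encodings of \citet{Sub25} are optimal in the worst case up to a factor of $\O(\lg n)$. For conflict-detecting encodings, almost all bipartite graphs have nearly linear formulas, but by Theorem~\ref{thm:main} some do not. For encodings with no propagation requirement, we do not improve the linear lower bound of \citet{KPS26}. Our proof needs propagation in Lemmas~\ref{lem:bundled} and~\ref{lem:caught}. Removing the assumption for explicit graphs would, by the Tseitin transformation, give a superlinear lower bound for general Boolean circuits.

Our exponent $\varepsilon$ is far too small to matter for concrete instances. The main loss is in Lemma~\ref{lem:hitting}: the tensor power that protects the spread measures also reduces the correlation along edges to $\rho^k$. Section~\ref{sec:lower} turns the ratio $\Delta/b$ into a lower bound with only a logarithmic loss, so a better hitting lemma is the natural next step. We do not know whether some graphs require $n^{2-o(1)}$ clauses in every conflict-detecting encoding. It would also be interesting to allow stronger inference, such as failed-literal detection, in place of unit propagation.

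\begin{thebibliography}{99}

\bibitem[Alon and Boppana(1987)]{AB87}
N.~Alon and R.~B. Boppana.
The monotone circuit complexity of Boolean functions.
\emph{Combinatorica}, 7(1):1--22, 1987.

\bibitem[Bessiere et~al.(2009)]{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In \emph{Proceedings of IJCAI}, 2009.

\bibitem[Feige et~al.(2004)]{FLS04}
U.~Feige, M.~Langberg, and G.~Schechtman.
Graphs with tiny vector chromatic numbers and huge chromatic numbers.
\emph{SIAM Journal on Computing}, 33(6):1338--1368, 2004.

\bibitem[Fox and Sudakov(2011)]{FS11}
J.~Fox and B.~Sudakov.
Dependent random choice.
\emph{Random Structures \& Algorithms}, 38:68--99, 2011.

\bibitem[Jukna(2006)]{Juk06}
S.~Jukna.
Disproving the single level conjecture.
\emph{SIAM Journal on Computing}, 36(1):83--98, 2006.

\bibitem[Jukna(2013)]{Juk13}
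S.~Jukna.
Computational complexity of graphs.
In \emph{Advances in Network Complexity}. Wiley, 2013.

\bibitem[Karger et~al.(1998)]{KMS98}
D.~Karger, R.~Motwani, and M.~Sudan.
Approximate graph coloring by semidefinite programming.
\emph{Journal of the ACM}, 45(2):246--265, 1998.

\bibitem[Koll\'ar et~al.(1996)]{KRS96}
J.~Koll\'ar, L.~R\'onyai, and T.~Szab\'o.
Norm-graphs and bipartite Tur\'an numbers.
\emph{Combinatorica}, 16(3):399--406, 1996.

\bibitem[Krapivin et~al.(2026)]{KPS26}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux.
The CNF encoding complexity of Boolean functions.
arXiv:2611.05614, 2026.

\bibitem[Ku\v{c}era and Savick\'y(2020)]{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research}, 69:1395--1420, 2020.

\bibitem[Mehlhorn(1979)]{Meh79}
K.~Mehlhorn.
Some remarks on Boolean sums.
\emph{Acta Informatica}, 12:371--375, 1979.

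\bibitem[Nechiporuk(1969)]{Nec69}
E.~I. Nechiporuk.
On a Boolean matrix.
\emph{Problemy Kibernetiki}, 21:237--240, 1969.

\bibitem[Razborov(1985)]{Raz85}
A.~A. Razborov.
Lower bounds on the monotone complexity of some Boolean functions.
\emph{Doklady Akademii Nauk SSSR}, 281(4):798--801, 1985.

\bibitem[Subercaseaux(2025)]{Sub25}
B.~Subercaseaux.
Asymptotically smaller encodings for graph problems and scheduling.
arXiv:2506.14042, 2025.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:graphs}}\label{app:graphs}

For $0\le a<1$, let
\[
\psi(a)=\sup_\beta\,(\beta a-\ln\cosh\beta)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}.
\]
The series shows that $\psi(\rho)\le0.501\rho^2$ and $\psi((1+\eta/2)\rho)\ge(1+\eta)\psi(\rho)$. Put $M=e^{d\psi(\rho)}$, choose an integer $n_0\in[M^{1+\eta/2},2M^{1+\eta/2}]$, and let $\Delta=\lceil n_0^{\eta/3}\rceil$. Let $t$ be a large constant.

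Choose $n_0$ left points and $n_0$ right points of the cube, uniformly and $3t$-wise independently. Join a left point to a right point if their inner product is at least $\rho$. We claim that the following all hold with probability $1-o(1)$.
\begin{enumerate}
\item[(P1)] At least half of the left points have degree at least $\Delta$.
\item[(P2)] Any two of the points have inner product at most $1/2$. In particular, the points are distinct.
\item[(P3)] The sum of any $t$ of the points has norm less than $(1+\eta)\rho t$.
\item[(P4)] For $j\in\{1,2\}$, there are no $t$ vertex-disjoint paths with $j$ edges each such that the sum of their first vertices and the sum of their last vertices both have norm at least $0.9\rho t$.
\end{enumerate}

\paragraph{Probability estimates.}
Two uniform points have inner product exactly $\rho$ with probability at least $1/((d+1)M)$. So each left degree has mean much larger than $\Delta$, and variance at most its mean. The inequalities of Chebyshev and Markov give (P1). By Hoeffding's inequality, (P2) fails with probability at most $4n_0^2e^{-d/8}=o(1)$.

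For the other two properties, fix an $(\eta/4)$-net of the unit sphere with at most $(12/\eta)^d$ points. For every vector $Y$, some net point $c$ has $\ip Yc\ge(1-\eta/4)\|Y\|$.

The function $a\mapsto\ln\cosh\sqrt a$ is concave. Hence, for a uniform point $z$ and a unit vector $c$,
\[
\E e^{\beta d\ip zc}=\prod_{i=1}^d\cosh(\beta\sqrt d\,c_i)\le(\cosh\beta)^d.
\]
By the Chernoff bound, the sum $Y$ of $t$ given points has $\ip Yc\ge(1+\eta/2)\rho t$ with probability at most $M^{-(1+\eta)t}$. Thus (P3) fails with probability at most $(12/\eta)^d(4M^{-\eta/2})^t$, which is $o(1)$ for large $t$.

For (P4), compare $j+1$ independent uniform points with a Markov chain that starts at a uniform point and, at each step, flips each coordinate independently with probability $(1-\rho)/2$. On every sequence that forms a path, the chain has density at least $M^j$ relative to the uniform distribution. In the chain, corresponding signs $\sigma,\sigma'$ of the two ends $z,z'$ have correlation $\rho^j$, so
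\[
\E e^{a\sigma+a'\sigma'}=\cosh a\cosh a'+\rho^j\sinh a\sinh a'\le e^{(1+\rho)(a^2+a'^2)/2}.
\]
It follows that $\E e^{\beta d(\ip zc+\ip{z'}{c'})}\le e^{(1+\rho)\beta^2d}$ for unit vectors $c,c'$. Over $t$ independent chains, the sum of $\ip zc+\ip{z'}{c'}$ therefore reaches $1.79\rho t$ with probability at most
\[
\exp\Big(-\frac{(1.79\rho)^2dt}{4(1+\rho)}\Big)\le M^{-1.4t}.
\]
For each $j$, a union bound over the paths and two net points bounds the failure probability of (P4) by
\[
(12/\eta)^{2d}\big((2n_0)^{j+1}M^{-j-1.4}\big)^t\le(12/\eta)^{2d}M^{-t/3},
\]
which is $o(1)$ for large $t$. This proves the claim.

\paragraph{The algorithm.}
Identify the cube with $\mathbb F_{2^d}$. Evaluating a random polynomial of degree less than $3t$ at $2n_0\le2^d$ fixed elements gives the required distribution. There are $2^{3td}$ such polynomials, and (P1)--(P4) can be checked in time $2^{\O(d)}$, so we try them all. Let $A$ consist of the left points of degree at least $\Delta$, keep exactly $\Delta$ edges at each of them, and let $B=N(A)$. Then $n_0/2\le n\le2n_0$, and (G1) holds.

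\paragraph{The remaining properties.}
If $c$ and $c'$ are not close, then $\|c+c'\|\le2\sqrt{1-\rho^2/2500}$. The sum of $t$ vertices of $K(c)\cap K(c')$ would then have norm at least $(1-\eta)(1+\rho^2/5000)\rho t$, contradicting (P3). This proves (G2). Similarly, distinct vertices $z,z'$ have $\|z+z'\|\le\sqrt3$ by (P2), so by (P3) they have fewer than $t$ common neighbors.

By (P4), a matching between two wide caps has fewer than $t$ edges. The edges between them therefore have a vertex cover of size at most $2t$, which proves (G3).

For (G4), consider the paths with two edges and both ends in $K^+(c)\cup K^+(c')$. They come in three types, according to the caps that contain their ends. By (P4), a maximal vertex-disjoint family of them has fewer than $3t$ members, so some set $W$ of at most $9t$ vertices meets them all. If the middle vertex $z$ of such a path is not in $W$, then one end $w$ is in $W$. The edge from $z$ to the other end joins $K^+(w)$ to $K^+(c)\cup K^+(c')$. For fixed $w$, these edges have a vertex cover of size at most $4t$. So $z$ is either in this cover, or a common neighbor of $w$ and another vertex of the cover. There are thus at most $9t+36t^2(1+t)$ middle vertices, and we may take $T=81t^3$. \qed

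\end{document}
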